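# DeMo Without an Error Floor: Optimal Rates from Independent Random Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled Momentum Optimization (DeMo) keeps one buffer per worker, transmits the top-$k$ coefficients of each chunk in an orthonormal basis, and steps along the sign of the aggregate. Its convergence theorem assumes bounded gradients and vanishing momentum, and leaves an error floor. We show that this theorem is false for the default cosine basis, and we prove a stronger one for random bases. With a fresh rotation at each worker, DeMo (i) converges with no floor and no gradient bound, for every $k\ge1$, (ii) has linear speedup in the number of workers $N$, within a factor $M^{1/4}$ of the optimal leading term for chunks of size $M$, and (iii) attains the optimal leading term $\sqrt D\,(L\Delta\sigma^2/NT)^{1/4}$ up to an absolute constant if the server dithers the sign. Here $D$ is the dimension and $T$ is the number of steps. No buffer or message is added.

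## 1 Introduction

Data-parallel training is often limited by the cost of exchanging gradients. DeMo (Peng et al., 2024) lowers this cost with very little state. Each worker cuts its momentum into chunks of $M$ entries, changes basis, uploads the $k$ largest coefficients of each chunk, and subtracts a multiple of what it sent. The server returns one sign per parameter.

Theorem 1 of Peng et al. asserts that the average $\ell_1$ gradient norm is $O(T^{-1/2})+O(N^{-1/2})$. It requires stochastic gradients of $\ell_1$ norm at most $R$ and momentum $\beta=O(T^{-1/2})$. The second term does not decay with $T$, and it is at least $R\sqrt{8\pi D^3(M-k)/(kN)}$. At a fixed compression ratio, the bound therefore improves on the trivial bound $R$ only when the number of workers is cubic in the model size.

The main difficulty is that top-$k$ selection acts in one basis while the sign acts in another, so their composition can point uphill. We show that independent uniform rotations prevent this. Condition on the fraction of energy that each worker transmits. Every coordinate of the aggregate is then a positive combination of the local momenta plus *symmetric log-concave* noise, whatever the distribution of the gradients. The expected sign of such a variable can be bounded from both sides.

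Our contributions are:

- We remove the error floor, the gradient bound and the small-momentum requirement, and we prove linear speedup for the plain sign update (Theorem 1(a)). For rotations shared by all workers, we prove convergence without speedup (Theorem 1(c)).
- We show that a dithered sign makes the leading term minimax optimal and independent of $k$ and $M$. Every term that depends on compression decreases with $N$ (Theorem 1(b), Proposition 1).
- We give noise-free convex problems on which DeMo with the Discrete Cosine Transform (DCT) increases the loss at every step (Proposition 2). Hence the original theorem cannot be strengthened, or even retained, for the default algorithm.

Section 2 states the algorithm and its guarantees, and Section 3 gives the negative results. Sections 4 and 5 cover related work and limitations. The convergence proofs are in Appendix A.

## 2 DeMo with Random Bases

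**Problem setting.** There are $N$ workers that sample from a common distribution in order to minimize $\mathcal L(X)=\mathbb E_\xi\,\mathcal L(X,\xi)$ over $X\in\mathbb R^D$. The coordinates are split into $D/M$ chunks of size $M\ge4$. We write $\|\cdot\|$ for the Euclidean norm and set $\operatorname{sgn}0=0$. The symbols $\lesssim$, $c$ and $C$ refer to positive absolute constants.

### 2.1 Algorithm

**Compression.** For an orthogonal matrix $P\in\mathbb R^{M\times M}$, let
$$\mathcal C_P(m)=P^\top\operatorname{Top}_k(Pm),$$
applied to every chunk. We draw $P$ from the Haar distribution, afresh at each step. The bases are *independent* if each worker draws its own matrix, and *shared* if all workers use the same one. The server regenerates the matrices from seeds.

**Effective momentum.** Let $\beta\in[0,1]$ be the momentum coefficient and $\alpha\in(0,1]$ the subtraction coefficient. For $u$ uniform on the unit sphere of $\mathbb R^M$, define
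$$\rho=\mathbb E\|\operatorname{Top}_k(u)\|^2\in[k/M,1],\qquad \gamma=1-\beta(1-\alpha\rho)\in(0,1].$$
On average, a buffer forgets a fraction $\gamma$ of its content per step.

**Update.** The buffers $B^i$ start at zero. For $t=1,\dots,T$:

1. Worker $i$ computes a stochastic gradient $G_t^i$ at $X_t$ and sets $B^i\leftarrow\beta B^i+G_t^i$.
2. It sends the $k$ coefficients per chunk that represent $Q_t^i=\mathcal C_{P_t^i}(B^i)$, and sets $B^i\leftarrow B^i-\alpha Q_t^i$.
3. The server draws $Z_t\sim\mathcal N(0,I)$ and broadcasts $\operatorname{sgn}Y_t$, where
$$Y_t=\frac{\gamma}{\rho N}\sum_iQ_t^i+\tau Z_t,\qquad X_{t+1}=X_t-\eta\operatorname{sgn}Y_t .$$

When $\tau=0$ the prefactor has no effect, and this is the sign update of DeMo without weight decay. Partial subtraction and shared random bases are both options proposed by Peng et al.; we apply their transform to chunks viewed as vectors. Independent bases and the dither $\tau>0$ are our modifications.

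### 2.2 Theoretical Analysis

We keep the first two assumptions of Peng et al. and drop the third. Our $\sigma^2$ is their $\sigma^2/n_{\rm batch}$, so any batch size is allowed.

**Assumption 1 (Variance).** Given the past, the $G_t^i$ are independent, have mean $\nabla\mathcal L(X_t)$, and satisfy $\mathbb E\|G_t^i-\nabla\mathcal L(X_t)\|^2\le\sigma^2$.

**Assumption 2 ($L$-Smoothness).** The gradient $\nabla\mathcal L$ is $L$-Lipschitz, and $\mathcal L(X_1)-\inf\mathcal L\le\Delta$.

We also keep their criterion,
$$A=\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(X_t)\|_1 .$$

**Theorem 1 (Convergence without a floor).** There is an absolute constant $c_0\in(0,1]$ with the following property. Let Assumptions 1 and 2 hold, let $1\le k\le M$ and $N,T\ge1$, and use the step size $\eta=\sqrt{\Delta/(LDT(1+p/\gamma))}$, with $p$ and $\gamma$ as below.

**(a) Independent bases, plain sign.** Let $\tau=0$, $\alpha\beta\le c_0N/M^2$, $p=\min\{1,\rho N\}$ and $\gamma=\min\{1,(NL\Delta/\sigma^2T)^{1/2}\}$. Then
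$$A\lesssim\Lambda\sqrt D\left[\Big(\frac{L\Delta\sigma^2}{NT}\Big)^{1/4}+\Big(\frac{L\Delta}{pT}\Big)^{1/2}\right],\qquad \Lambda^4=\max\Big\{\frac p\rho,\frac{p^2M}{\rho N}\Big\}\le M .$$

**(b) Independent bases, dithered sign.** Let $\alpha\beta\le c_0N/M^2$ and
$$\gamma=\min\Big\{1,\Big(\frac{NL\Delta}{\sigma^2T}\Big)^{1/2},\Big(\frac{\rho NL\Delta}{\sigma^2T}\Big)^{1/3}\Big\},\qquad p=\min\Big\{\max\{\gamma,\rho\},\sqrt{\frac{\rho N}M}\Big\}.$$
Choose $\tau$ as in Theorem 2(ii) of Appendix A, with $\kappa=\sqrt p$. Then
$$A\lesssim\sqrt D\left[\Big(\frac{L\Delta\sigma^2}{NT}\Big)^{1/4}+\Big(\frac{L\Delta\sigma}{\sqrt{\rho N}\,T}\Big)^{1/3}+\Big(1+\frac M{\rho N}\Big)^{1/4}\Big(\frac{L\Delta}{T}\Big)^{1/2}\right].$$

**(c) Shared bases, plain sign.** There are $c_M,C_M>0$, depending only on $M$, such that if $\tau=0$, $\alpha\beta\le c_M$, $p=1$ and $\gamma=\min\{1,(L\Delta/\sigma^2T)^{1/2}\}$, then
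$$A\le C_M\sqrt D\left[\Big(\frac{L\Delta\sigma^2}{T}\Big)^{1/4}+\Big(\frac{L\Delta}{T}\Big)^{1/2}\right].$$

The conditions can always be met by taking $\alpha$ small and $\beta=(1-\gamma)/(1-\alpha\rho)$. Since $\alpha\beta\le\gamma/\rho$, for $\sigma>0$ and large $T$ *every* pair $(\alpha,\beta)$ with the prescribed $\gamma$ qualifies. This includes $\beta=1$, where subtraction alone provides the decay.

For the chunk size $M=4096$ used by Peng et al., $\Lambda\le8$ for all $k$ and $N$. If $N\ge M$, then $\Lambda\le(M/k)^{1/4}$. Full subtraction, $\alpha=1$, is treated in Remark 1.

## 3 Lower Bounds and Counterexamples

### 3.1 Optimality of the Leading Term

**Proposition 1.** Suppose $NT\ge\sigma^2/(L\Delta)>0$ and $D$ is sufficiently large. For every randomized algorithm that uses $NT$ stochastic gradients, some problem satisfying Assumptions 1 and 2 forces its output $\hat X$ to have
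$$\mathbb E\|\nabla\mathcal L(\hat X)\|_1\ge c\sqrt D\,(L\Delta\sigma^2/NT)^{1/4}.$$

*Proof.* We use Theorem 3 of Arjevani et al. (2023). For $\epsilon\le c\sqrt{L\Delta}$, it gives a distribution over such problems $F$, in some dimension $n$, on which every randomized algorithm needs $cL\Delta\sigma^2\epsilon^{-4}$ queries to reach $\mathbb E\|\nabla F\|\le\epsilon$.

By Kashin (1977), for $D\ge2n$ there is an isometry $U:\mathbb R^n\to\mathbb R^D$ with $\|Uy\|_1\ge c\sqrt D\|y\|$ for all $y$. Put $\mathcal L(X)=F(U^\top X)$ and multiply the stochastic gradients by $U$. This preserves $L$, $\Delta$ and $\sigma$, and any algorithm for $\mathcal L$ yields one for $F$. Take $\epsilon$ to be a small multiple of $(L\Delta\sigma^2/NT)^{1/4}$. ∎

### 3.2 Failure of the Fixed Cosine Basis

In this subsection $\tau=0$, and the transform is the separable DCT on a single chunk. Ties are broken lexicographically. The DCT vectors of length $s$ are the constant unit vector $v_0$ and $v_j(n)=\sqrt{2/s}\cos\frac{\pi(2n+1)j}{2s}$, for $1\le j<s$ and $0\le n<s$.

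**Proposition 2.** In each of the following settings there is a convex, smooth, Lipschitz, noise-free objective, bounded below, on which DeMo increases the loss at every step while the gradient stays equal to a nonzero constant. This holds for all $N$ and all positive step sizes.

(a) Any $k$, chunk shape $4\times4\times4\times4\times4\times k$, and any schedules $\alpha_t,\beta_t\in[0,1]$.

(b) $k=1$, chunk shape $64\times64$, any $\alpha\in[0,1]$, and $\beta<1/10$.

*Proof.* Let $\psi(y)=y$ for $y\ge0$ and $\psi(y)=e^y-1$ for $y<0$. Take $\mathcal L(X)=\psi(\langle g,X\rangle)$ and $X_1=0$. The gradient equals $g$ as long as $\langle g,X\rangle\ge0$, and all workers send the same message. It therefore suffices to find $g$ such that every message $Q$ produced from the constant input $g$ satisfies $\langle g,\operatorname{sgn}Q\rangle<0$.

(a) For $s=4$ and $\vartheta=\pi/8$,
$$\sqrt2\,v_1=(\cos\vartheta,\sin\vartheta,-\sin\vartheta,-\cos\vartheta),\qquad\sqrt2\,v_3=(\sin\vartheta,-\cos\vartheta,\cos\vartheta,-\sin\vartheta).$$
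Let $z=v_1+\mathrm iv_3$ and extend the inner product bilinearly. Direct computation gives
$$\langle z,\operatorname{sgn}v_j\rangle=2e^{-\mathrm i\vartheta}\langle z,v_j\rangle\qquad(j=1,3).$$
For $J\in\{1,3\}^5$, let $v_J$ be the corresponding tensor product. Then $w=\operatorname{Re}z^{\otimes5}=\sum_Jw_Jv_J$ has coefficients $w_J\in\{0,\pm1\}$. When $w_J\ne0$, the number $\langle z^{\otimes5},v_J\rangle$ is real, so
$$\langle w,\operatorname{sgn}(w_Jv_J)\rangle=32\cos(5\pi/8)<0 .$$

Let $u$ be the sum of the $k$ DCT vectors of length $k$, and take $g=w\otimes u$. By induction, the buffer before selection is $\sum_Jb_Jw_Jv_J\otimes u$ with all $b_J\ge1$, and the message is a single nonzero term of this sum. Hence $\langle g,\operatorname{sgn}Q\rangle=32\cos(5\pi/8)\|u\|_1<0$.

(b) For $s=64$ and odd $j$, put $a_j=\langle v_j,\operatorname{sgn}v_1\rangle$. Summing the cosines gives $|a_j|=\sqrt{1/32}\,/\sin(\pi j/128)\ge a_1/j$. Take
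$$g=v_1\otimes v_1-0.9\sum_{(j,l)\in\{1,3,5\}^2\setminus\{(1,1)\}}\operatorname{sgn}(a_ja_l)\,v_j\otimes v_l .$$
Before selection, the $(1,1)$ coefficient of the buffer is at least $1$. All others have magnitude at most $0.9/(1-\beta)<1$. So $Q$ is always a positive multiple of $v_1\otimes v_1$, and
$$\langle g,\operatorname{sgn}Q\rangle\le a_1^2\Big[1-0.9\Big(\big(1+\tfrac13+\tfrac15\big)^2-1\Big)\Big]<0.\qquad∎$$

Both examples satisfy all three assumptions of Peng et al., and (b) involves no ties. Take $\alpha=1$ and $\eta=\beta=T^{-1/2}$, and let $T,N\to\infty$. Their theorem predicts $A\to0$, whereas $A=\|g\|_1$. Their proof applies an averaging lemma, stated for vectors with i.i.d. coordinates, to transformed momenta that need not have this property.

## 4 Related Works

**Error feedback** is the usual remedy for biased compression (Stich et al., 2018; Karimireddy et al., 2019). EF21-SGDM (Fatkhullin et al., 2023) and NEOLITHIC (Huang et al., 2022) have optimal or nearly optimal stochastic terms. Begunov and Tyurin (2026) obtain overheads that improve with $N$, and EF21-Muon (Gruntkowska et al., 2025) handles steps in general norms. These methods allow heterogeneous data, and several control the stronger Euclidean criterion. They rely on additional tracking vectors or on repeated communication within a step, so their analyses do not cover DeMo. Moayedikia (2026) studies compressed momentum on a single node and obtains a bound with a floor. We know of no earlier floor-free guarantee for DeMo's single-buffer sign update.

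Among **sign methods**, Bernstein et al. (2019) *assume* symmetric unimodal gradient noise. We use the same mechanism, but our compressor supplies the symmetry. Our momentum tracking estimate follows Cutkosky and Mehta (2020). Jiang et al. (2025) prove the rate $O(\sqrt D\,T^{-1/4})$ for uncompressed sign momentum. For one-bit uploads, heterogeneous data and bounded gradients, they obtain either a floor $O(D/\sqrt N)$ or a Euclidean rate $O((D/T)^{1/4})$ that shows no gain from $N$. In the homogeneous setting, Theorem 1(b) gives the uncompressed leading term, with linear speedup, from as little as one coefficient per chunk. Adding noise before a sign is an established device (Chen et al., 2020; Tang et al., 2024). Smirnova and Kravatskiy (2026) show that compositions of the sign with the Muon map can diverge, a phenomenon similar to Proposition 2.

**Random rotations** are standard in distributed mean estimation (Suresh et al., 2017). The symmetry argument that makes a rotated compressor unbiased after rescaling appears in Vargaftik et al. (2021) and Isik et al. (2023), and Lemma 1 is a version of it. Iosub and Levy (2026) observe that compressing an estimator of shrinking norm moves the cost of compression into lower-order terms. They treat convex problems with linear updates and variance reduction. The same principle helps here, but unbiasedness does not survive the sign, and DeMo feeds compression noise back into its buffer. Lemmas 3 and 4 address these two difficulties.

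## 5 Discussions and Limitations

Our positive results need a uniform rotation of the whole chunk. Applied densely, it costs $M$ multiplications per parameter, against $2\sqrt M$ for a separable transform on square chunks, and the matrices must also be generated. We do not cover separable random transforms, heterogeneous data or weight decay. The tuning uses $L$, $\Delta$ and $\sigma$.

Optimality is claimed only for the leading term. We do not know whether the plain sign needs the factor $\Lambda$, or whether shared bases admit linear speedup. Proposition 2 is a worst-case statement and does not conflict with the reported empirical success of the DCT.

## 6 Conclusion

With a fixed cosine basis, DeMo can ascend forever. With fresh random bases, it converges under smoothness and bounded variance alone. Independent bases give linear speedup, and a dithered sign makes the leading term optimal at every sparsity level.

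## Appendix A. Convergence Analysis

We first prove a bound for general hyperparameters (Theorem 2) and deduce Theorem 1 from it. The supporting lemmas follow in Section A.3. Bases are independent unless stated otherwise.

### A.1 Preliminaries

**Trajectory.** Let $g_t=\nabla\mathcal L(X_t)$, and let $m_t^i$ be $\gamma$ times the buffer of worker $i$ just before selection at step $t$. Define the moving average
$$a_t=(1-\gamma)a_{t-1}+\gamma g_t,\qquad a_0=0 .$$
Let $\mathcal F_t$ contain all randomness up to and including the $G_t^i$, but not the $P_t^i$ or $Z_t$. Write $\operatorname{Av}[\varphi]=\frac1T\sum_{t=1}^T\mathbb E\varphi_t$, and write $\sum_b$ for a sum over chunks.

**One step on one chunk.** Fix $m^1,\dots,m^N\in\mathbb R^M$ and let $Y=\frac1{\rho N}\sum_i\mathcal C_{P^i}(m^i)+\tau Z$. Let $r_i=\|\mathcal C_{P^i}(m^i)\|^2/\|m^i\|^2$; if $m^i=0$, use a fixed unit vector in this ratio. Define
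$$\bar m=\frac1N\sum_im^i,\qquad V=\frac1N\sum_i\|m^i-\bar m\|^2,\qquad\lambda=\frac{\sum_ir_i}{\rho N},\qquad y=\frac{\sum_ir_im^i}{\sum_ir_i},$$
$$d=\mathbb E[\operatorname{sgn}Y\mid r_1,\dots,r_N],\qquad\bar d=\mathbb Ed,\qquad h=\mathbb E\langle y,d\rangle,\qquad\delta^2=\mathbb E\frac{\|d\|^2}{1+\lambda}.$$
Since $\mathbb E\lambda=1$, Cauchy–Schwarz gives $\|\bar d\|\le\sqrt2\,\delta$.

Along the trajectory, these quantities are computed given $\mathcal F_t$, separately for each chunk. No independence between chunks is used. Concatenating over chunks gives $\bar d_t=\mathbb E[\operatorname{sgn}Y_t\mid\mathcal F_t]$.

### A.2 Main Bound

**Theorem 2 (General hyperparameters).** Let Assumptions 1 and 2 hold. Take $\eta>0$, $p\in(0,1]$ and $0<\kappa\le\min\{\sqrt p,(\rho N/M)^{1/4}\}$, and put
$$\mathcal E=\frac\Delta{\eta T}+L\eta D\Big(1+\frac p\gamma\Big)+\Big(\sqrt p+\frac{\kappa^2}{\sqrt\rho}\Big)\sigma\sqrt{\frac{\gamma D}N}.$$
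Suppose that $\alpha\beta\le c_0\frac NM\min\{\kappa^2,\rho/\kappa^2\}$, and that either

(i) $\tau=0$ and $p=\min\{1,\rho N\}$, or

(ii) $\tau=6\mathcal E/(pD)$.

Then $A\lesssim\mathcal E/\kappa$.

**Remark 1 (Full subtraction).** Take $\alpha=1$ and $\tau=0$, with $p$, $\kappa$ and $\eta$ as in the proof of Theorem 1(a) below. If $\beta\le\min\{1/2,c_0N/M^2\}$, then $\gamma\ge1/2$, and Theorem 2 gives
$$A\lesssim\Lambda\sqrt D\Big(\sqrt{L\Delta/(pT)}+\sigma/\sqrt N\Big).$$
So the rate announced by Peng et al. does hold with independent bases. It needs no gradient bound, and its floor scales as $\sigma\sqrt D$ instead of $RD^{3/2}$. If $N\ge M^2/c_0$, we may also take $\beta=1$. Then $\gamma=\rho$, and the floor term is $O(\rho^{1/4}\sigma\sqrt{D/N})$.

*Proof of Theorem 2.* The iterates stay in a bounded set, so all expectations below are finite. Define
$$H=\operatorname{Av}\Big[\sum_bh\Big],\quad S^2=\operatorname{Av}\Big[\sum_b\delta^2\Big],\quad J^2=\operatorname{Av}\|a-g\|^2,\quad x=\frac S{\sqrt{pD}},\quad\varepsilon=\sqrt{\frac{\alpha\beta M}N}.$$

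**Bounding $J$.** Set $X_s=X_1$ and $g_s=g_1$ for $s\le0$. Then
$$a_t-g_t=\sum_{j\ge0}\gamma(1-\gamma)^j(g_{t-j}-g_t)-(1-\gamma)^tg_1.\tag{1}$$
Split each $\operatorname{sgn}Y_s$ into $\bar d_s$ and a martingale difference of second moment at most $D$. Minkowski's inequality gives
$$\big(\operatorname{Av}\|X_{t-j}-X_t\|^2\big)^{1/2}\le\eta\big(\sqrt2\,jS+\sqrt{jD}\big).$$
Under the weights $\gamma(1-\gamma)^j$, the mean of $j$ is at most $1/\gamma$ and the mean of $\sqrt j$ is at most $1/\sqrt\gamma$. Also $\|g_1\|^2\le2L\Delta$ and $\sum_{t\ge1}(1-\gamma)^{2t}\le1/\gamma$. Therefore
$$J\le\sqrt{\frac{2L\Delta}{\gamma T}}+L\eta\sqrt{\frac D\gamma}+\frac{\sqrt2\,L\eta S}\gamma.\tag{2}$$
By AM–GM,
$$\sqrt{pD}\left(\sqrt{\frac{L\Delta}{\gamma T}}+L\eta\sqrt{\frac D\gamma}+\sigma\sqrt{\frac\gamma N}\right)\le\mathcal E.\tag{3}$$
In particular, $\sqrt{pD}\,J\lesssim(1+x)\mathcal E$.

**Bounding $H$.** Smoothness and telescoping give
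$$\operatorname{Av}\langle g,\bar d\rangle\le\frac\Delta{\eta T}+\frac{L\eta D}2.\tag{4}$$
On each chunk,
$$h=\langle g,\bar d\rangle+\langle a-g,\bar d\rangle+\langle\bar m-a,\bar d\rangle+\mathbb E\langle y-\bar m,d\rangle .$$
By Cauchy–Schwarz, Lemma 3(a) and Lemma 4, the last two terms sum to at most $C\delta(w'+w'')/\sqrt N$. We sum over chunks and average over time, using Cauchy–Schwarz for $\delta w'$ and $\delta\le\sqrt M$ for $\delta w''$. Together with (2)–(4), this yields
$$H\le\mathcal E+\sqrt2\,SJ+CS\sigma\sqrt{\gamma/N}+C\varepsilon A\le C(1+x)\mathcal E+\frac{2L\eta S^2}\gamma+C\varepsilon A.\tag{5}$$

In case (i), Lemma 3(b) gives $x\le3$, and so $2L\eta S^2/\gamma\le18\mathcal E$.

In case (ii), Lemma 3(b) gives $S^2\le\sqrt2H/\tau$. Since $\tau\ge6L\eta/\gamma$, we get $2L\eta S^2/\gamma\le H/2$. Moreover $x^2\mathcal E=\tau S^2/6\le H$, so $x\mathcal E\le\sqrt{\mathcal EH}$. By Young's inequality, the terms involving $H$ can be absorbed into the left side of (5).

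In both cases,
$$H+x\mathcal E\lesssim\mathcal E+\varepsilon A.\tag{6}$$

**Bounding $A$.** On each chunk, $\|g\|_1\le\|\bar m\|_1+\sqrt M(\|a-g\|+\|\bar m-a\|)$. Lemma 4 and Cauchy–Schwarz over the $D/M$ chunks give
$$\sqrt{M/N}\,\operatorname{Av}\Big[\sum_b(w'+w'')\Big]\lesssim\sigma\sqrt{\gamma D/N}+\varepsilon A .$$
Summing Lemma 3(c) over chunks and averaging, we obtain
$$\kappa A\lesssim H+\kappa^2D\tau+\kappa\sqrt D\,J+\Big(\kappa+\frac{\kappa^2}{\sqrt\rho}\Big)\Big(\sigma\sqrt{\frac{\gamma D}N}+\varepsilon A\Big)\lesssim\mathcal E+\Big(1+\frac{\kappa^2}{\sqrt\rho}\Big)\varepsilon A .$$
The second inequality uses $\kappa^2\le p\le1$ and (6). The hypothesis on $\alpha\beta$ gives $(1+\kappa^2/\sqrt\rho)\varepsilon\le2\sqrt{c_0}\,\kappa$. For small enough $c_0$, the last term is absorbed into the left side. ∎

*Proof of Theorem 1.* For the stated step size,
$$\frac{\mathcal E}{\sqrt{pD}}=2\sqrt{\frac{L\Delta}T\Big(\frac1\gamma+\frac1p\Big)}+\Big(1+\frac{\kappa^2}{\sqrt{p\rho}}\Big)\sigma\sqrt{\frac\gamma N}.\tag{7}$$
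Both choices of $\kappa$ below satisfy $1/M\le\kappa^2\le1$, because $\rho\ge1/M$. Hence $\alpha\beta\le c_0N/M^2$ implies the hypothesis of Theorem 2.

(a) Take $\kappa^4=\min\{p\rho,\rho N/M\}$, which is admissible because $\rho\le p$. Then $\sqrt p/\kappa=\Lambda$ and $\kappa^2\le\sqrt{p\rho}$. Substituting $\gamma$ into (7) gives the bound. Finally, $\Lambda^4\le M$ because $1/\rho\le M$ and $p^2\le\rho N$.

(b) Take $\kappa=\sqrt p$. We have $1/p\le1/\gamma+\sqrt{M/(\rho N)}$ and $p/\rho\le1+\gamma/\rho$. So (7) is at most a constant times
$$\sqrt{\frac{L\Delta}{\gamma T}}+\Big(\frac M{\rho N}\Big)^{1/4}\sqrt{\frac{L\Delta}T}+\sigma\sqrt{\frac\gamma N}+\frac{\sigma\gamma}{\sqrt{\rho N}} .$$
Substituting $\gamma$ gives the bound.

(c) Equations (1) and (4) also hold for shared bases. Each step has length at most $\eta\sqrt D$, so (1) gives $J\le\sqrt{2L\Delta/(\gamma T)}+L\eta\sqrt D/\gamma$. Lemma 4, applied to each worker separately, gives
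$$\operatorname{Av}\Big[\sum_b\|m^i-g\|\Big]\lesssim\sqrt D\,J+\sigma\sqrt{\gamma D}+\sqrt{\alpha\beta}\,A .$$
Apply Lemma 5 on each chunk, with the gradient as reference vector, and use (4) and AM–GM. For a constant $K$ depending only on $M$,
$$A\le K\Big(\frac\Delta{\eta T}+\frac{L\eta D}\gamma+\sigma\sqrt{\gamma D}+\sqrt{\alpha\beta}\,A\Big).$$
Take $c_M=1/(4K^2)$, absorb the last term, and substitute $\eta$ and $\gamma$. ∎

### A.3 Supporting Lemmas

The first two lemmas describe a single message and the effect of symmetric noise on a sign.

**Lemma 1 (Law of a message).** Let $m\ne0$ and let $P$ be Haar distributed. Then
$$\mathcal C_P(m)=rm+\sqrt{r(1-r)}\,\|m\|\,U,$$
where $r=\|\mathcal C_P(m)\|^2/\|m\|^2$, and $U$ is uniform on the unit sphere of $m^\perp$ and independent of $r$. The law of $r\in[k/M,1]$ does not depend on $m$, with $\mathbb Er=\rho$ and $\mathbb Er^2\le5\rho^2$. Consequently,
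$$\mathbb E\,\mathcal C_P(m)=\rho m,\qquad\mathbb E\|\mathcal C_P(m)-\rho m\|^2=\rho(1-\rho)\|m\|^2 .$$

*Proof.* The message is an orthogonal projection of $m$, so $\langle\mathcal C_P(m),m\rangle=r\|m\|^2$. Its component in $m^\perp$ therefore has squared norm $r(1-r)\|m\|^2$.

If $O$ is orthogonal and $Om=m$, then $PO$ is Haar distributed and $\mathcal C_{PO}(m)=O^\top\mathcal C_P(m)$, with the same $r$. So, given $r$, that component has a uniform direction. The law of $r$ is that of $\|\operatorname{Top}_ku\|^2$ for $u$ uniform on the sphere.

For the second moment, let $z$ be standard Gaussian and let $F=\|\operatorname{Top}_kz\|^2$. Then $F$ has the law of $r\|z\|^2$ with independent factors, and $\|\nabla F\|^2=4F$ almost everywhere. The Gaussian Poincaré inequality gives $\operatorname{Var}F\le4\rho M$. Since $\rho M\ge1$,
$$M^2\,\mathbb Er^2\le\mathbb EF^2\le\rho^2M^2+4\rho M\le5\rho^2M^2.\qquad∎$$

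**Lemma 2 (Expected sign).** Let $W$ be symmetric and log-concave with variance $s^2$; we allow $W=0$. Then $\mathbb E\operatorname{sgn}(\mu+W)$ has the sign of $\mu$, and for $\mu\ne0$,
$$\frac{|\mu|}{3(|\mu|+s)}\le|\mathbb E\operatorname{sgn}(\mu+W)|\le\frac{\sqrt2\,|\mu|}s .$$

*Proof.* The case $s=0$ is trivial. Otherwise the expectation equals $\operatorname{sgn}(\mu)\,\mathbb P(|W|\le|\mu|)$. This probability is concave in $|\mu|$, and by Chebyshev's inequality it is at least $3/4$ at $|\mu|=2s$. Hence it is at least $\frac34\min\{1,|\mu|/(2s)\}$, which gives the lower bound. The upper bound holds because a symmetric log-concave density of variance $s^2$ is at most $1/(\sqrt2s)$ (Hensley, 1980). ∎

The next lemma is the core of the argument. It bounds the speed of the expected update from above and its progress from below.

**Lemma 3 (Sign of the aggregate).** In the notation of Section A.1, $\langle y,d\rangle\ge0$, and:

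(a) $\mathbb E[(1+\lambda)\|y-\bar m\|^2]\le54V/N$.

(b) $\delta^2\le\min\{M,9\rho NM\}$ and $\tau\delta^2\le\sqrt2\,h$.

(c) If $0<\kappa\le\min\{1,(\rho N/M)^{1/4}\}$, then
$$\kappa\|\bar m\|_1\lesssim h+\kappa^2M\tau+\Big(\kappa+\frac{\kappa^2}{\sqrt\rho}\Big)\sqrt{\frac{MV}N}.$$

*Proof.* Condition on $r_1,\dots,r_N$. A coordinate of a uniform unit vector in $\mathbb R^{M-1}$ has variance $1/(M-1)$ and density proportional to $(1-w^2)^{(M-4)/2}$. This density is symmetric and log-concave, and both properties are preserved by scaling and by independent sums. By Lemma 1, $Y_j=\lambda y_j+W_j$, where $W_j$ is symmetric and log-concave with variance
$$s_j^2=\tau^2+\frac{\sum_ir_i(1-r_i)\big(\|m^i\|^2-(m_j^i)^2\big)}{\rho^2N^2(M-1)}.\tag{8}$$
Lemma 2 applies to each coordinate, and in particular $y_jd_j\ge0$. Put $K=\sum_ir_i\|m^i\|^2/(\rho N)^2$.

**Part (a).** We may assume $N\ge2$. Let $\omega_i=r_i/\sum_lr_l$. These weights are exchangeable and the vectors $m^i-\bar m$ sum to zero, so
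$$\mathbb E[(1+\lambda)\|y-\bar m\|^2]=NV\,\mathbb E[(1+\lambda)(\omega_1^2-\omega_1\omega_2)]\le V\,\mathbb E\Big[(1+\lambda)\sum_i\omega_i^2\Big].$$
On $\{\lambda\ge1/2\}$, the last integrand is at most $6\sum_ir_i^2/(\rho N)^2$, whose mean is at most $30/N$. On $\{\lambda<1/2\}$ it is at most $3/2$, and this event has probability at most $16/N$ by Chebyshev's inequality.

**Part (b).** Clearly $\|d\|^2\le M$. Lemma 2 and $s_j\ge\tau$ give $\tau d_j^2\le\sqrt2\,\lambda y_jd_j$, and hence $\tau\delta^2\le\sqrt2\,h$.

For the remaining bound, it suffices to show $\|d\|^2\le9M\Sigma$, where $\Sigma=\sum_ir_i\ge1/M$. This is immediate if $\Sigma\ge1/2$ or $K=0$. Otherwise let
$$\pi_j=\frac{\sum_ir_i(m_j^i)^2}{\sum_ir_i\|m^i\|^2},\qquad\text{so that}\quad\sum_j\pi_j=1 .$$
Cauchy–Schwarz gives $(\lambda y_j)^2\le\Sigma K\pi_j$. Since every $r_i\le1/2$, (8) gives $s_j^2\ge K(1-\pi_j)/(2M)$. Thus $d_j^2\le8M\Sigma\pi_j$ whenever $\pi_j\le1/2$. At most one index has $\pi_j>1/2$, so $\|d\|^2\le1+8M\Sigma\le9M\Sigma$.

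**Part (c).** By (8), $s_j^2\le s^2:=\tau^2+2K/M$, and
$$\mathbb Es^2=\tau^2+\frac{2(\|\bar m\|^2+V)}{\rho NM}.$$
Since $\mathbb E\lambda^2\le5$, the Paley–Zygmund inequality gives $\mathbb P(\lambda\ge1/2)\ge1/20$. Each of the nonnegative variables $\langle y,d\rangle$, $s^2$ and $\|y-\bar m\|^2$ exceeds $80$ times its mean with probability at most $1/80$. We can therefore fix an outcome with $\lambda\ge1/2$ on which none of them does.

On this outcome, $\|y-\bar m\|\lesssim\sqrt{V/N}$ and $s\lesssim\ell:=\ell_0+\ell_1$, where
$$\ell_0=\tau+\sqrt{\frac V{\rho NM}},\qquad\ell_1=\frac{\|y\|}{\sqrt{\rho NM}}\le\|y\| .$$
The claim is immediate if $y=0$. Otherwise, Lemma 2 gives
$$\Phi:=\sum_j\frac{y_j^2}{|y_j|+\ell}\lesssim\langle y,d\rangle\le80h .$$
By AM–GM, $2\kappa|y_j|\le y_j^2/(|y_j|+\ell)+\kappa^2(|y_j|+\ell)$. Summing over $j$ and using $\kappa\le1$,
$$\kappa\|y\|_1\le\Phi+\kappa^2M\ell .$$

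If $\ell_1\le\ell_0$, the last term is at most $2\kappa^2M\ell_0$. Otherwise $\ell\le2\ell_1\le2\|y\|$, so $\Phi\ge\|y\|/3$ and
$$\kappa^2M\ell\le2\kappa^2\sqrt{M/(\rho N)}\,\|y\|\le2\|y\|\le6\Phi .$$
In both cases $\kappa\|y\|_1\lesssim h+\kappa^2M\ell_0$. Finally, $\|\bar m\|_1\le\|y\|_1+C\sqrt{MV/N}$. ∎

Subtraction injects noise proportional to the buffer itself. Without a gradient bound, part of this noise must be charged to $A$, which is only a first moment. We therefore split the buffer error in two.

**Lemma 4 (Buffer error).** For each step and chunk there are $\mathcal F_t$-measurable $w',w''\ge0$ such that
$$\max\{\sqrt V,\sqrt N\|\bar m-a\|\}\le w'+w'',$$
$$\operatorname{Av}\Big[\sum_bw'^2\Big]\le3\gamma\sigma^2,\qquad\operatorname{Av}\Big[\sum_bw''\Big]\lesssim\sqrt{\alpha\beta}\,A .$$
For shared bases, the same statement with $N=1$ holds for each worker separately.

*Proof.* Fix a chunk. Put $\xi_t^i=G_t^i-g_t$ and $\zeta_t^i=\mathcal C_{P_t^i}(m_t^i)-\rho m_t^i$, with $m_0^i=\zeta_0^i=0$. The error $\nu_t^i=m_t^i-a_t$ satisfies
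$$\nu_{t+1}^i=(1-\gamma)\nu_t^i-\alpha\beta\zeta_t^i+\gamma\xi_{t+1}^i .$$
Given $\mathcal F_t$, the $2N$ vectors $\zeta_t^i,\xi_{t+1}^i$ are centered and pairwise uncorrelated. This is the only use of independence. For a single worker it also holds with shared bases.

Let $\chi=\alpha^2\beta^2\rho(1-\rho)$, so that $\mathbb E[\|\alpha\beta\zeta_t^i\|^2\mid\mathcal F_t]=\chi\|m_t^i\|^2$. Since $\gamma\ge\alpha\beta\rho$ and $\alpha,\beta\le1$,
$$\chi\le\alpha\beta\gamma\le\gamma,\qquad(1-\gamma)^2+\chi=\beta^2(1-2\alpha\rho+\alpha^2\rho)\le1-\gamma.\tag{9}$$

For each worker, write $\nu=\nu'+\nu''$, where both parts start at zero and
$$\nu'_{t+1}=(1-\gamma)\nu'_t-\theta_t\alpha\beta\zeta_t+\gamma\xi_{t+1},\qquad\nu''_{t+1}=(1-\gamma)\nu''_t-(1-\theta_t)\alpha\beta\zeta_t .$$
Here $\theta_t=\|\nu'_t\|/(\|\nu'_t\|+\|\nu''_t+a_t\|)$, with $0/0=0$. This weight is $\mathcal F_t$-measurable, and the triangle inequality gives
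$$\theta_t\|m_t\|\le\|\nu'_t\|,\qquad(1-\theta_t)\|m_t\|\le\|\nu''_t\|+\|a_t\| .$$
Define $w'^2=\frac1N\sum_i\|\nu'^i\|^2+N\|\bar\nu'\|^2$, where the bar denotes the mean over workers. Define $w''$ likewise. The first claim follows from the triangle inequality and $V\le\frac1N\sum_i\|\nu^i\|^2$.

**Bounding $w'$.** Let $e_t=\sum_b\mathbb E\frac1N\sum_i\|\nu_t'^i\|^2$ and $f_t=\sum_bN\,\mathbb E\|\bar\nu'_t\|^2$. By (9),
$$e_{t+1}\le(1-\gamma)e_t+\gamma^2\sigma^2,\qquad f_{t+1}\le(1-\gamma)f_t+\gamma e_t+\gamma^2\sigma^2 .$$
Hence $e_t\le\gamma\sigma^2$ and $f_t\le2\gamma\sigma^2$.

**Bounding $w''$.** On the fixed chunk, let $v_t^2=\frac1N\sum_i\|\nu_t''^i\|^2$ and $z_t^2=N\|\bar\nu''_t\|^2$. Let $u_t=(1-\gamma)u_{t-1}+\gamma\|g_t\|$ with $u_0=0$, so that $\|a_t\|\le u_t$. By (9) and $2vu\le v^2/2+2u^2$,
$$\mathbb E[v_{t+1}^2\mid\mathcal F_t]\le(1-\gamma)^2v_t^2+\chi(v_t+u_t)^2\le(1-\gamma/2)v_t^2+3\chi u_t^2,$$
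$$\mathbb E[z_{t+1}^2\mid\mathcal F_t]\le(1-\gamma)^2z_t^2+\chi(v_t+u_t)^2\le(1-\gamma)z_t^2+2\gamma v_t^2+2\chi u_t^2 .$$
So $q_t^2=v_t^2+z_t^2/8$ satisfies
$$\mathbb E[q_{t+1}^2\mid\mathcal F_t]\le(1-\gamma/4)q_t^2+4\alpha\beta\gamma u_t^2 .$$

Put $\Psi_t=(q_t^2+6\alpha\beta u_t^2)^{1/2}$. The triangle inequality in $\mathbb R^2$ gives
$$\Psi_{t+1}\le\big(q_{t+1}^2+6\alpha\beta(1-\gamma)u_t^2\big)^{1/2}+\gamma\sqrt{6\alpha\beta}\,\|g_{t+1}\| .$$
The expression in parentheses has conditional mean at most $(1-\gamma/4)\Psi_t^2$. By conditional Jensen,
$$\mathbb E\Psi_{t+1}\le(1-\gamma/8)\,\mathbb E\Psi_t+\gamma\sqrt{6\alpha\beta}\,\mathbb E\|g_{t+1}\| .$$
Since $\Psi_0=0$, summation gives $\operatorname{Av}\Psi\le8\sqrt{6\alpha\beta}\operatorname{Av}\|g\|$ on this chunk. To finish, note that $w''\le\sqrt8\,\Psi$, and that the Euclidean norms of the chunks of $g_t$ sum to at most $\|g_t\|_1$. ∎

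The last lemma replaces Lemma 3 when the basis is shared.

**Lemma 5 (Shared basis).** There is $K_M>0$, depending only on $M$, such that for all $N$, all $x,m^1,\dots,m^N\in\mathbb R^M$, and a single Haar matrix $P$,
$$\mathbb E\Big\langle x,\operatorname{sgn}\sum_i\mathcal C_P(m^i)\Big\rangle\ge\frac{\|x\|_1}{K_M}-\frac{K_M}N\sum_i\|m^i-x\| .$$

*Proof.* The case $x=0$ is trivial, so by scaling we assume $\|x\|=1$. Lemma 3(c), with $N=1$, $\tau=0$ and $\kappa=M^{-1/2}$, gives
$$\mathbb E\langle x,\operatorname{sgn}\mathcal C_P(x)\rangle\ge b:=c/\sqrt M .$$
For fixed $m\ne0$, ties have probability zero, and $\|\mathcal C_P(m)\|\le\|m\|$ always holds. By dominated convergence, $m\mapsto\mathcal C_P(m)$ is continuous as a map into $L^1$.

Let $\varphi(t)=\min\{1,(2-|t|)_+\}$ and $F_\epsilon(x)=\sum_j|x_j|\,\mathbb E\varphi(\mathcal C_P(x)_j/\epsilon)$. These functions are continuous on the unit sphere. They decrease to $0$ as $\epsilon\downarrow0$, because by Lemma 1, $\mathcal C_P(x)_j\ne0$ almost surely when $x_j\ne0$. By Dini's theorem, we can fix $\epsilon$ with $F_\epsilon\le b/8$ on the whole sphere.

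Uniform continuity on the ball of radius $2$, together with $\|\mathcal C_P(m)-\mathcal C_P(x)\|\le2+\|m-x\|$, gives a constant $K$ such that, for all $m$ and all unit $x$,
$$\mathbb E\|\mathcal C_P(m)-\mathcal C_P(x)\|\le\frac{b\epsilon}{8\sqrt M}+K\|m-x\| .$$

Let $\bar Q=\frac1N\sum_i\mathcal C_P(m^i)$. The signs of $\bar Q_j$ and $\mathcal C_P(x)_j$ agree unless $|\mathcal C_P(x)_j|\le\epsilon$ or $\|\bar Q-\mathcal C_P(x)\|\ge\epsilon$. By Markov's inequality,
$$\mathbb E\langle x,\operatorname{sgn}\bar Q\rangle\ge b-2F_\epsilon(x)-\frac{2\sqrt M}\epsilon\,\mathbb E\|\bar Q-\mathcal C_P(x)\|\ge\frac b2-\frac{2\sqrt MK}{\epsilon N}\sum_i\|m^i-x\| .$$
The claim follows because $\|x\|_1\le\sqrt M$ and $k$ takes only $M$ values. ∎
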